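# BARRIERS BETWEEN VECTOR QUANTIZERS WITH APPLICATION TO DESIGN BY CONTINUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a source in $\mathbb R^k$ vary continuously in $r$-th mean ($r\ge1$), always keeping more than $N\ge2$ points of support. If the $N$ levels of a quantizer must also move continuously, by what factor must its $r$-th power distortion exceed the optimum in the worst case? The factor is shown to be exactly 2 for absolute error in every dimension, for every $r$ in dimension one, and for two-level mean square error. For mean square error in general it lies between 2 and 8/3. The upper bounds come from barrier theorems, the first of which joins any two quantizers by a path whose $L^r$ error never exceeds the sum of their two errors. The lower bound 2 already occurs on the noise-removal paths of Linde, Buzo and Gray, with two-valued noise.

## I. INTRODUCTION AND PRELIMINARIES

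Let a distribution on $\mathbb R^k$ be deformed continuously, and require the levels of a quantizer to follow it continuously. How nearly optimal can the quantizer be kept? The question comes from a design method of Linde, Buzo and Gray [7]. To quantize a source $X$, they form

$$W_\theta=(1-\theta)X+\theta Z,\tag{1}$$

where the noise $Z$ is easy to quantize. They lower $\theta$ gradually to zero and start each stage of a descent algorithm from the result of the preceding one. Abaya and Wise [1] supported this method by proving that limits of optimal quantizers are optimal under a uniform integrability condition, which they verified for (1). However, the method also needs each optimum to lie near the preceding one. The distortion can have several local minima [5], and the global minimum can jump from one to another. This paper measures the loss caused by such jumps, even for a method that knows all the optima and may move uphill.

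The closest earlier work is in computational geometry and dynamic clustering. Our loss factor is a topological stability ratio in the sense of Meulemans et al. [8]. Van der Hoog et al. [6] studied this ratio for the *maximum* error of a finite planar set. They proved an upper bound of 2 and a lower bound tending to 2 as $N$ grows. For *mean* errors, the best comparable result known to us is the migration lemma of Fan [3]. It passes from one set of centers $A$ to another $B$ by discrete exchanges, in any metric space, and every intermediate set $Q$ satisfies $\operatorname{dist}(x,Q)\le2\operatorname{dist}(x,A)+\operatorname{dist}(x,B)$. Between equally good quantizers this gives the factors 3 for absolute error and 9 for squared error. In Euclidean space, with continuous motion, we obtain 2, which is best possible, and 8/3.

Three ideas are taken from [6]: moving matched levels before unmatched ones, the forest argument behind Theorem 2.2, and the polygon in Section III. What is new in the upper bounds is the rule that selects the matched pairs and pays for them out of the mean error. That accounting resembles the pivot arguments of correlation clustering [2].

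We now fix notation. A quantizer $Q$ is an $N$-tuple of levels in $\mathbb R^k$, with repetitions allowed. It is used with the nearest neighbor rule, ties going to the lowest index. The norm is Euclidean. For a non-negative, nondecreasing cost function $C$, the distortion is

$$D(Q,F)=\int C(\operatorname{dist}(x,Q))\,dF(x),$$

and $D^*(F)$ is its infimum over $Q$. When $C(t)=t^r$ we write $e_r=D^{1/r}$. Throughout, $1\le r<\infty$. A *path from $A$ to $B$* is a continuous curve in $(\mathbb R^k)^N$ that starts at $A$ and ends at a reordering of $B$. One known fact will be used ([1]; see also [4]).

**Theorem 1.1.** If $C(t)=t^r$ and $F$ has a finite $r$-th moment, then $D^*(F)$ is attained.

Call a family $\{F_t\}$, indexed by a compact interval, *admissible* if $F_t$ is the distribution of a random vector $X_t$, the map $t\mapsto X_t$ is continuous in $L^r$, and each $F_t$ has more than $N$ points of support. Then $D^*(F_t)>0$ by Theorem 1.1. The *price of continuation* for $r$-th power distortion is

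$$P_r(k,N)=\sup_{\{F_t\}}\ \inf_{\{Q_t\}}\ \max_t\ \frac{D(Q_t,F_t)}{D^*(F_t)},\tag{2}$$

where $\{F_t\}$ is admissible and $Q_t$ is continuous in $t$.

## II. DEVELOPMENT

Throughout this section we fix $F$ and two quantizers $A=(a_1,\dots,a_N)$ and $B=(b_1,\dots,b_N)$. The cells $S_i$ of $A$ will be called *rows*, and the cells $T_j$ of $B$ *columns*. Put $u(x)=\operatorname{dist}(x,A)$ and $v(x)=\operatorname{dist}(x,B)$. On $S_i\cap T_j$ define

$$u_*=\min(u,\|a_i-b_j\|),\qquad v_*=\|a_i-b_j\|-u_*.$$

Then $0\le u_*\le u$ and $0\le v_*\le v$.

We repeatedly delete one row and one column. Let $R$ be the part of the space not yet deleted, initially $\mathbb R^k$, and suppose $F(R)>0$. Whenever the set concerned has positive measure, let

$$\alpha_i=\text{mean of }v_*\text{ over }S_i\cap R,\qquad \beta_j=\text{mean of }u_*\text{ over }T_j\cap R.$$

Thus each level is given a radius determined by the errors of the *other* quantizer. With $w_{ij}=F(S_i\cap T_j\cap R)$, and sums taken over the pairs with $w_{ij}>0$,

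$$\sum w_{ij}(\alpha_i+\beta_j)=\int_R(u_*+v_*)\,dF=\sum w_{ij}\|a_i-b_j\|.$$

Hence some pair with $w_{ij}>0$ satisfies

$$\|a_i-b_j\|\le\alpha_i+\beta_j.\tag{3}$$

Match $a_i$ with $b_j$. Choose $y$ on the segment between them with $\|y-a_i\|\le\alpha_i$ and $\|y-b_j\|\le\beta_j$, and delete the set $E=(S_i\cup T_j)\cap R$.

To pay for this step, consider the following subsets of $E$:

$$H=(S_i\cap R)\setminus\{x\in S_i\cap T_j: v_*(x)\le\alpha_i\},$$

$$K=(T_j\cap R)\setminus\{x\in S_i\cap T_j: u_*(x)\le\beta_j\}.$$

They are disjoint by (3). Only values not exceeding the mean were removed, so $\int_H v_*\,dF\ge\alpha_iF(H)$ and $\int_K u_*\,dF\ge\beta_jF(K)$. For every convex cost function $C$, Jensen's inequality gives

$$C(\alpha_i)F(H)\le\int_H C(v)\,dF,\qquad C(\beta_j)F(K)\le\int_K C(u)\,dF.\tag{4}$$

The rest of $E$ lies in $S_i\cap T_j$. The triangle inequality and the convexity of the norm therefore give

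$$\|x-y\|\le\begin{cases}u(x)+\alpha_i,&x\in H,\\ \beta_j+v(x),&x\in K,\\ \max(u(x),v(x)),&x\in E\setminus(H\cup K).\end{cases}\tag{5}$$

After $M\le N$ steps the remaining set is null. Attach the subscript $m$ to the objects $y,E,H,K$ of step $m$. Let $u_m$ be the function obtained from $u$ by replacing it, on each of $K_1,\dots,K_m$, by the radius $\beta_j$ of that step. Obtain $v_m$ from $v$ in the same way, using $H_1,\dots,H_m$ and the radii $\alpha_i$. Set $u_0=u$ and $v_0=v$. By (4), for every convex cost function,

$$\int C(u_m)\,dF\le D(A,F),\qquad\int C(v_m)\,dF\le D(B,F).\tag{6}$$

By (5), $\|x-y_l\|\le u_m(x)+v_n(x)$ on $E_l$ whenever $m,n\ge l$.

The path has three stages.

1. For $m=1,\dots,M$, move the $m$-th matched level straight from its place in $A$ to $y_m$.
2. Move the unmatched levels of $A$, one at a time, to the unmatched levels of $B$.
3. For $m=M,\dots,1$, move the level at $y_m$ straight to its partner in $B$.

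During move $m$ of the first stage, we claim that $\operatorname{dist}(x,Q)\le u_{m-1}(x)+v_m(x)$. There are four cases.

- A point of $E_l$ with $l<m$ is served by $y_l$.
- A point not deleted before step $m$, and outside the row of the moving level, still has its own level of $A$, at distance $u=u_{m-1}$.
- A point of $H_m$ is within $u+\alpha_i=u_{m-1}+v_m$ of the moving level.
- Any other point lies in $S_i\cap T_j$ for the $m$-th pair. It is within $\max(u,v)\le u_{m-1}+v_m$ of the moving level.

During the second stage, $\operatorname{dist}(x,Q)\le u_M+v_M$ almost everywhere. The third stage, run backwards, is the first with $A$ and $B$ interchanged, so its bound is $u_m+v_{m-1}$. Combining these bounds with (6), by Minkowski's inequality or by convexity, proves the following.

**Theorem 2.1.** For any distribution $F$ on $\mathbb R^k$ and any $N$-level quantizers $A$ and $B$, there is a path from $A$ to $B$, made of at most $2N$ straight moves of one level each, on which every quantizer $Q$ satisfies

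$$e_r(Q,F)\le e_r(A,F)+e_r(B,F)\qquad\text{for all }r\ge1.$$

On the same path, for every convex cost function $C$,

$$\int C\big(\tfrac12\operatorname{dist}(x,Q)\big)\,dF(x)\le\tfrac12\,[D(A,F)+D(B,F)].$$

The proof is valid for any norm. On the line, a stronger pointwise bound is available. Index the levels of both quantizers in increasing order, and move level $i$ from $a_i$ to $b_i$, one level at a time. First move those with $a_i<b_i$, in increasing order of $i$. Then move those with $a_i>b_i$, in decreasing order of $i$.

Let a closed interval $J$ contain $a_i$ and $b_j$, and suppose that at some moment it contains no level. Each level stays between its two endpoints, so $b_i\notin J$ and $a_j\notin J$. In particular $i\ne j$. If $j<i$, then $b_i$ lies to the right of $J$ and $a_j$ to the left. Both levels therefore move to the right, and level $i$ has started while level $j$ has not finished. This contradicts the order of the moves. The case $j>i$ is symmetric.

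Taking $J$ with center $x$ and radius $\max(u(x),v(x))$ shows that $\operatorname{dist}(x,Q)\le\max(u(x),v(x))$ throughout. This yields our second result.

**Theorem 2.2.** If $k=1$, there is a path from $A$ to $B$ on which

$$D(Q,F)\le D(A,F)+D(B,F)$$

for every $F$ and every non-negative, nondecreasing $C$.

Suppose that $B$ is optimal. For scalar quantizers, and for absolute error in any dimension, these theorems show that every quantizer can reach $B$ without rising more than $D^*(F)$ above its starting distortion.

For squared error, Theorem 2.1 permits the factor 4 between equally good quantizers. The centroid property reduces this. Assume a finite second moment, put $w_{ij}=F(S_i\cap T_j)$, and let $x_{ij}$ be the centroid of $S_i\cap T_j$ (arbitrary if $w_{ij}=0$). With $D_0=\sum\int_{S_i\cap T_j}\|x-x_{ij}\|^2dF$, we have

$$D(Q,F)\le D_0+\sum w_{ij}\operatorname{dist}(x_{ij},Q)^2,$$

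$$D(A,F)+D(B,F)=2D_0+\sum w_{ij}\big(\|x_{ij}-a_i\|^2+\|x_{ij}-b_j\|^2\big).$$

The problem is thus reduced to a finite array, which is treated in Theorem A.1 of the Appendix. To apply part (b) of that theorem, replace any zero weights by small positive ones. The outcome is as follows.

**Theorem 2.3.** Let $C(t)=t^2$, and let $F$ have a finite second moment. For all $k$ and $N$ there is a path from $A$ to $B$ on which

$$D(Q,F)\le\tfrac43\,[D(A,F)+D(B,F)].$$

If $N=2$, then for every $\varepsilon>0$ there is a path on which $D(Q,F)\le D(A,F)+D(B,F)+\varepsilon$.

## III. APPLICATIONS

From now on $C(t)=t^r$ and $N\ge2$. Each theorem of Section II gives a path on which $D(Q,F)\le\kappa\max(D(A,F),D(B,F))$, up to an arbitrarily small error. The constants are $\kappa=2^r$ in general, $\kappa=8/3$ for $r=2$, and $\kappa=2$ for $k=1$ or $r=N=2$. We first show that $P_r(k,N)\le\kappa$.

Let $\{F_t\}$ be admissible and put $e^*(t)=D^*(F_t)^{1/r}$. By Minkowski's inequality,

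$$|e_r(Q,F_t)-e_r(Q,F_s)|\le\|X_t-X_s\|_{L^r}$$

for every $Q$, and $e^*$ obeys the same bound. Given $0<\delta<1$, divide the parameter interval into pieces $[t_n,t_{n+1}]$ on which the right side is at most $\delta\min e^*$. Let $Q_n$ be optimal for $F_{t_n}$. Then $e_r(Q_{n+1},F_{t_n})\le(1+2\delta)e^*(t_n)$.

During $[t_n,t_{n+1}]$, follow the path from $Q_n$ to $Q_{n+1}$ constructed for $F_{t_n}$, reordering $Q_{n+1}$ as necessary. This gives

$$e_r(Q_t,F_t)\le\kappa^{1/r}(1+4\delta)e^*(t_n),\qquad e^*(t)\ge(1-\delta)e^*(t_n).$$

Letting $\delta\to0$ proves the claim. The quantizers so constructed end at a global optimum.

We turn to lower bounds, beginning with the family (1). Let $Z$ be any nonconstant random vector with finite $r$-th moment. Let $g_1$ and $g_2$ be its optimal one-level and two-level distortions, so that $g_1>g_2\ge0$. Fix $\rho$ with $1\le\rho<2-g_2/g_1$. Rescaling does not change distortion ratios, so we may replace (1) by $X+\sigma Z$, where $\sigma=\theta/(1-\theta)$. Since $\rho g_2<g_1$, we can choose $0<\sigma_0<\sigma_1$ with

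$$\rho\,\sigma_0^rg_1<1,\qquad \rho(\sigma_1^rg_2+1)<\sigma_1^rg_1.\tag{7}$$

Let $\mathbf e$ be a unit vector and $L$ a large number. Take $X$ independent of $Z$, with

$$\Pr\{X=L\mathbf e\}=L^{-r},\qquad\Pr\{X=mL\mathbf e\}=L^{1/2-r}\quad(2\le m\le N-1),$$

and with the remaining mass at 0. The family $X+\sigma Z$, $\sigma_0\le\sigma\le\sigma_1$, is admissible, because the sum of an $N$-point set and a set with at least two points has more than $N$ points.

Place $N-2$ levels at the points $mL\mathbf e$, $m\ge2$. The other two may be divided between the atoms 0 and $L\mathbf e$, or both be given to the atom 0. Hence, as $L\to\infty$, uniformly in $\sigma\in[\sigma_0,\sigma_1]$,

$$D^*\le\min(\sigma^rg_1,\ \sigma^rg_2+1)+o(1).\tag{8}$$

Now consider any sequence $L\to\infty$, with parameters $\sigma_L\to\sigma$ in $[\sigma_0,\sigma_1]$ and quantizers $Q_L$ of bounded distortion. An atom $\xi$ of $X$ with probability $p$ contributes at least

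$$p\,\big(\operatorname{dist}(\xi,Q_L)-\sigma_1\|Z\|_{L^r}\big)_+^r$$

to the distortion. Therefore one level remains bounded, and each $mL\mathbf e$ with $m\ge2$ has a level within distance $o(L)$. Let $h(Q)$ be the second smallest of the norms of the levels of $Q$. This is a continuous function, and it has two consequences.

(i) If $h(Q_L)\le\sqrt L$, then all $N$ levels are accounted for and $\operatorname{dist}(L\mathbf e,Q_L)\ge L-o(L)$. The atom $L\mathbf e$ contributes at least $1-o(1)$.

(ii) If $h(Q_L)\ge\sqrt L$, then all levels but one tend to infinity. Fatou's lemma, applied along subsequences on which the bounded level converges, shows that the atom 0 contributes at least $\sigma^rg_1-o(1)$.

Suppose that for arbitrarily large $L$ some continuous choice of quantizers keeps the ratio at most $\rho$. For large $L$, (7) and (8) rule out case (i) at $\sigma_0$ and case (ii) at $\sigma_1$. So $h=\sqrt L$ at some intermediate $\sigma_L$, where both contributions are incurred. Passing to a limit point $\sigma$ of the $\sigma_L$, we get

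$$\sigma^rg_1+1\le\rho\min(\sigma^rg_1,\ \sigma^rg_2+1).$$

But the left side equals $(\sigma^rg_2+1)+(1-g_2/g_1)\sigma^rg_1$, which is at least $2-g_2/g_1$ times the minimum. This contradiction establishes the following.

**Theorem 3.1.** Let $N\ge2$, and let $Z$ be nonconstant with finite $r$-th moment. For every $\rho<2-g_2/g_1$ there are a finitely supported source $X$, independent of $Z$, and an interval $[\theta_0,\theta_1]\subset(0,1)$ on which the family (1) is admissible and has the following property. Every continuous choice of $N$-level quantizers has more than $\rho$ times the optimal distortion at some $\theta$ in the interval.

So every such noise forces a loss for some source. For scalar Gaussian noise and squared error, the bound $2-g_2/g_1$ equals $1+2/\pi$. For two-valued noise it equals 2, and hence $P_r(k,N)\ge2$.

In the plane the price can be much larger. We adapt the polygon of [6] to mean distortion. Put equal masses at the $2N$ points of the unit circle with angles $2\pi l/N\pm\phi$, and let $\phi$ run over $[\delta,\pi/N-\delta]$. Adjacent points can be paired off in exactly two ways. These pairings show that

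$$D^*\le\min\big(\sin\phi,\ \sin(\pi/N-\phi)\big)^r\le\sin^r(\pi/2N).$$

Nonadjacent points are at least $2\sin(\pi/N)$ apart. An open ball of radius $\sin(\pi/N)$ therefore holds at most two of the points, and if it holds two they are adjacent.

Suppose first that the balls of this radius about the levels cover all the points at all times. They then induce one of the two pairings, and by continuity it is always the same one. At one end of the interval this pairing has $D\ge\sin^r(\pi/N-\delta)$, while $D^*\le\sin^r\delta$. The ratio is then arbitrarily large for small $\delta$.

Otherwise some point is uncovered at some time, and then $D\ge\sin^r(\pi/N)/(2N)$. It follows that

$$P_r(k,N)\ge\frac{(2\cos(\pi/2N))^r}{2N}\qquad(k\ge2).$$

If $r>1$ and $N=\lceil\sqrt r\,\rceil$, then $2\le N\le2\sqrt r$ and

$$\cos^r(\pi/2N)\ge\Big(1-\frac{\pi^2}{8N^2}\Big)^{N^2}\ge\Big(1-\frac{\pi^2}{32}\Big)^4>\frac15.$$

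We collect the upper and lower bounds in one statement.

**Theorem 3.2.** For all $r\ge1$, $k\ge1$ and $N\ge2$, the price (2) satisfies $2\le P_r(k,N)\le2^r$. Moreover:

(a) $P_r(k,N)=2$ if $r=1$, or if $k=1$, or if $r=N=2$.

(b) $P_2(k,N)\le8/3$.

(c) $P_r(k,N)\ge2^r/(20\sqrt r)$ if $k\ge2$, $r>1$ and $N=\lceil\sqrt r\,\rceil$.

The paths behind the upper bounds are allowed to go uphill. An elementary example shows that the method of [7], in the form described in [1] and with Lloyd's iteration as its descent step, has no such guarantee.

Let $k=1$ and $r=2$, and let $Z$ be standard normal. Independently of $Z$, let $X$ be $\mathcal N(L,1)$ with probability $L^{-3/2}$ and $\mathcal N(0,1)$ otherwise. Then $W_\theta$ is a mixture of two normal distributions with a common variance in $[1/2,1]$. Recall that $E\{Z-t\mid Z>t\}\le\sqrt{2/\pi}$ for $t\ge0$. For large $L$, all $\theta\in[0,1]$ and $0\le t\le2N$, this gives

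$$E\{W_\theta-t\mid W_\theta>t\}\le\sqrt{2/\pi}+\frac{L^{-3/2}(L+1)}{(1-L^{-3/2})\Pr\{Z>3N\}}\le1.$$

Suppose that the levels $y_1<\dots<y_N$ satisfy $y_i\le2i$ for all $i$. A Lloyd iteration replaces each level by the centroid of its cell. The new first level is at most $EW_\theta\le2$. For $i\ge2$, the left end of cell $i$ is at most $2i-1$, so the new $i$-th level is at most $E\{W_\theta\mid W_\theta>2i-1\}\le2i$. The inequalities $y_i\le2i$ are thus preserved.

They also hold for the optimal quantizer of $Z$. Indeed, its centroid conditions give $y_1\le0$ and $y_i\le\max(0,(y_{i-1}+y_i)/2)+1$. So no level ever exceeds $2N$, and the distortion for $X$ is always at least $L^{-3/2}(L-2N)^2$, which tends to infinity with $L$. Levels at 0 and $L$, on the other hand, give distortion at most 1.

**Theorem 3.3.** For every $N\ge2$ and every $\rho$, there is a scalar mixture $X$ of two normal distributions with the following property. Use standard normal noise in (1), start from the optimal quantizer of the noise, and apply Lloyd iterations at any sequence of values of $\theta$ in $[0,1]$. Every quantizer produced has more than $\rho$ times the optimal mean square error for $X$.

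## IV. CONCLUSION

The convergence of optimal quantizers proved in [1] cannot be strengthened to say that a continuously moving quantizer can stay nearly optimal. On admissible families it can stay within a factor that is independent of the dimension and the number of levels. We have determined the best factor for absolute error, for scalar $r$-th power distortion, and for two-level mean square error. For mean square error with $k\ge2$ and $N\ge3$ we have proved only that it lies between 2 and 8/3.

## APPENDIX

This appendix proves the finite statement used for Theorem 2.3.

**Theorem A.1.** For $1\le i,j\le N$, let $x_{ij},a_i,b_j\in\mathbb R^k$ and $w_{ij}\ge0$. Put $u_{ij}=\|x_{ij}-a_i\|$, $v_{ij}=\|x_{ij}-b_j\|$, and

$$T=\sum w_{ij}(u_{ij}^2+v_{ij}^2),\qquad \Phi(Q)=\sum w_{ij}\operatorname{dist}(x_{ij},Q)^2.$$

(a) There is a path from $(a_i)$ to $(b_j)$ on which $\Phi\le\frac43T$.

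(b) If $N=2$ and all the weights are positive, there is such a path on which $\Phi\le T$.

*Proof:* Moving each $a_i$ straight to the centroid of its row does not increase $\sum w_{ij}u_{ij}^2$, and this sum bounds $\Phi$ during the motion. The same is true for the $b_j$ and the columns. We may therefore assume that the levels are the centroids of their rows and columns, whenever these have positive weight.

(a) We use induction on $N$. There is nothing to prove if the array is empty or all weights vanish. Let $p_i$ and $q_j$ be the row and column weights. Where they are positive, define $\bar v_i,\bar u_j\ge0$ by

$$p_i\bar v_i^2=\sum_jw_{ij}v_{ij}^2,\qquad q_j\bar u_j^2=\sum_iw_{ij}u_{ij}^2.$$

Summing over the entries of positive weight, with $0/0=0$, we have

$$\sum w_{ij}\Big(\frac{u_{ij}^2}{\bar u_j}+\frac{v_{ij}^2}{\bar v_i}\Big)=\sum w_{ij}(\bar u_j+\bar v_i).$$

So some entry of positive weight satisfies, with its subscripts dropped,

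$$u^2/\bar u+v^2/\bar v\le\sigma,\qquad\text{where }\sigma=\bar u+\bar v.\tag{9}$$

Put $\lambda=\bar v/\sigma$ and $\mu=\bar u/\sigma$, taking both to be $1/2$ if $\sigma=0$. Put also

$$d=\|a-b\|,\qquad\ell=u+v,\qquad\eta=\lambda u-\mu v,\qquad y=\mu a+\lambda b.$$

By (9) and the Schwarz inequality, $d\le\ell\le\sigma$. In particular $\|y-a\|=\lambda d\le\bar v$ and $\|y-b\|=\mu d\le\bar u$. Multiplying (9) by $\lambda\mu\sigma$ gives

$$\lambda\mu\ell^2+\eta^2=\lambda u^2+\mu v^2\le\lambda\mu\sigma^2.\tag{10}$$

Let $I$ and $J$ be the moments of inertia of the selected row about $a$ and of the selected column about $b$. Together, this row and column contribute to $T$ the amount

$$\Delta=I+J+p\bar v^2+q\bar u^2-w(u^2+v^2).$$

By the centroid property, the cost of serving both of them from $y$ is

$$\Gamma=I+J+(p\lambda^2+q\mu^2)d^2-w\|x-y\|^2.$$

We claim that $\Gamma\le\frac43\Delta$. Use the identity $\|x-y\|^2=\mu u^2+\lambda v^2-\lambda\mu d^2$, then (10) and the inequality $p\lambda^2+q\mu^2\ge w\lambda\mu$:

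$$\begin{aligned}\Gamma-\Delta&=-(p\lambda^2+q\mu^2)(\sigma^2-d^2)+w(\lambda u^2+\mu v^2+\lambda\mu d^2)\\&\le-w\lambda\mu(\sigma^2-d^2)+w\lambda\mu(\sigma^2+d^2)\ \le\ 2w\lambda\mu\ell^2.\end{aligned}\tag{11}$$

Next let primes refer to the other entries of the selected row. Since $a$ is the centroid, $wu\le\sum w'u'$. Hence

$$2wu\bar v\le\sum w'(u'^2+\bar v^2)=I-wu^2+(p-w)\bar v^2.$$

Add the corresponding inequality for the column, and substitute $\lambda u+\mu v=2\lambda\mu\ell+(\lambda-\mu)\eta$. This gives

$$\begin{aligned}\Delta/w&\ge\bar u^2+\bar v^2+2u\bar v+2v\bar u\\&=\big((\lambda-\mu)\sigma+\eta\big)^2-\eta^2+2\lambda\mu\sigma^2+4\lambda\mu\sigma\ell\\&\ge\lambda\mu(\sigma^2+\ell^2+4\sigma\ell)\ \ge\ 6\lambda\mu\ell^2,\end{aligned}$$

where (10) was used to bound $\eta^2$. Together with (11), this proves the claim.

The path is now built in three steps. First move the selected level straight from $a$ to $y$. If every entry is served by the level of its row, the cost is at most $\sum w_{ij}u_{ij}^2+p\bar v^2\le T$.

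Second, hold that level at $y$ and apply the induction hypothesis to the array with the selected row and column deleted. During this step $\Phi\le\Gamma+\frac43(T-\Delta)\le\frac43T$.

Third, move the level from $y$ to $b$. Serving the entries by columns, the cost is at most $\sum w_{ij}v_{ij}^2+q\bar u^2\le T$.

(b) Put $R_{ij}=1/w_{ij}$. Interchanging the columns if necessary, assume that $R_{12}R_{21}\ge R_{11}R_{22}$. For $0\le s\le\infty$ put $s'=sR_{22}/R_{11}$. Form one cluster from all of $x_{11}$, the fraction $1/(1+s)$ of $x_{12}$, and the fraction $s'/(1+s')$ of $x_{21}$. The remaining mass forms a second cluster. The two centroids move continuously from $(a_1,a_2)$ at $s=0$ to $(b_1,b_2)$ at $s=\infty$, and $\Phi$ is at most the sum of the two moments of inertia.

Consider positive masses $m_0,m_1,m_2$ at the points $0,z_1,z_2$ of a line. Their moment of inertia about their centroid is

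$$m_1z_1^2+m_2z_2^2-\frac{(m_1z_1+m_2z_2)^2}{m_0+m_1+m_2}=z^{\mathsf T}G^{-1}z,\qquad G=\begin{pmatrix}\frac1{m_0}+\frac1{m_1}&\frac1{m_0}\\[2pt]\frac1{m_0}&\frac1{m_0}+\frac1{m_2}\end{pmatrix}.$$

Apply this to each coordinate of the first cluster, with origin $x_{11}$. For $0<s<\infty$,

$$G-\operatorname{diag}(R_{11}+R_{12},\ R_{11}+R_{21})=\begin{pmatrix}sR_{12}&R_{11}\\R_{11}&R_{21}/s'\end{pmatrix}.$$

This matrix has a positive diagonal and determinant $(R_{11}/R_{22})(R_{12}R_{21}-R_{11}R_{22})\ge0$, so it is positive semidefinite. The inertia of the first cluster is therefore at most

$$\frac{\|x_{12}-x_{11}\|^2}{R_{11}+R_{12}}+\frac{\|x_{21}-x_{11}\|^2}{R_{11}+R_{21}},$$

which is the inertia of row 1 plus that of column 1.

For the second cluster, with origin $x_{22}$, the corresponding matrix has diagonal entries $R_{12}/s$ and $s'R_{21}$, and off-diagonal entry $R_{22}$. Its determinant is $(R_{22}/R_{11})(R_{12}R_{21}-R_{11}R_{22})\ge0$. The inertia of this cluster is thus at most that of row 2 plus that of column 2. The four inertias add up to $T$, which completes the proof. ∎
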